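# Estimating the Distribution of a Change-Point When Break Dates and Break Sizes Are Dependent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ independent series undergoes one shift in mean, at its own unknown date. We ask how well the distribution of the dates can be learned when the date may depend arbitrarily on the level of the series and on the size of the shift. The dates avoid the ends of the sample, and every break has a signal-to-noise ratio of at least a known $\Lambda$. We cover short panels with Gaussian errors of known variance, and long panels with small shifts and martingale difference errors with a known variance bound. In both, the admissible signal-to-noise ratios extend well beyond $\log n$.

For the mean date and for a smooth density of the dates, uniformly consistent estimation is possible if and only if $\Lambda\log n\to\infty$. If in addition $\Lambda=o(\log n)$, the minimax risk is $\exp\{-(2+o(1))\sqrt{\Lambda\log n}\}$. A polynomial rate is attainable if and only if $\Lambda$ is at least of order $\log n$. The same three statements hold for the regret of empirical Bayes dating, for scalar Gaussian series with signal-to-noise ratios at most $n^{o(1)}$. The mean date is root-$n$ estimable when $\liminf\Lambda/\log n>1/2$.

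JEL: C13, C14, C23. Key words: empirical Bayes, fixed effects, minimax risk, panel, structural break.

## 1 Introduction

When a shock hits a population, its members respond on different days and by different amounts. The two kinds of heterogeneity are unlikely to be unrelated. A firm with more at stake has more reason to adjust early, and a patient who responds strongly to a drug may also respond quickly. One would like an estimate of the distribution of response times that is valid whatever the relation between date and size.

Carrasco and Peltier (2024) estimate this distribution from a panel in which each series has one break. They date each break by least squares, regard the result as a noisy measurement, and deconvolve. The scale of the dating error is determined by the size of the break, and they treat it as a parameter unrelated to the date. When size and date are dependent, the law of the estimated date is in general no longer a convolution. They also propose an empirical Bayes estimator of the individual dates, without a risk bound.

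This paper determines what can be achieved when the dependence is unrestricted. We study the mean date, the density of the dates, and the individual dates. Let $\Lambda$ be a known lower bound on the signal-to-noise ratio of a break. The results hold for short Gaussian panels and for long panels with small shifts and martingale errors, provided the sizes may range widely. The density is assumed smooth. For individual dates we assume scalar Gaussian series and ratios at most $n^{o(1)}$. Under these conditions the three problems share one pattern.

| Signal-to-noise ratio | Minimax risk or regret |
|---|---|
| $\Lambda\log n$ bounded | bounded away from zero |
| $1/\log n\ll\Lambda\ll\log n$ | $\exp\{-(2+o(1))\sqrt{\Lambda\log n}\}$ |
| $\Lambda\ge c\log n$ | $O(n^{-c'})$ for some $c'>0$ |
| $\Lambda\ge(\frac12+c)\log n$ | $O(1/n)$ for the mean date |

Thus the distribution can be learned even when $\Lambda\to0$, so that the weakest breaks are individually undetectable. For fixed $\Lambda$, however large, no procedure has a polynomial rate. Once $\Lambda$ passes a multiple of $\log n$, the mean date is estimated at the rate available with observed dates. In long panels our estimators attain the Gaussian exponent with only two conditional moments. They use neither the error distribution nor an approximation to the law of the least-squares date.

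The empirical Bayes result differs from the familiar one. For normal means with a bounded prior, regret is nearly parametric although the prior is only estimable at a logarithmic rate (Jiang and Zhang, 2009). Here the obstacle to estimating the distribution carries over to the individual decisions, with the same exponent.

Earlier work on series-specific change-points includes the likelihood methods of Joseph and Wolfson (1993) and the pooling procedures of Fan and Mackey (2017) and Chan (2023). Bai (2010) treats a common date, Okui and Wang (2021) treat grouped dates, and Castillo and Loubes (2009) estimate the density of random shifts of a curve. Distributions of regular individual effects are studied by Arellano and Bonhomme (2012) and Jochmans and Weidner (2024). Chen (2022) emphasizes dependence between parameters and their precision in empirical Bayes problems. Song, Lee and Ng (2026) study empirical Bayes in heterogeneous panels, and Kang, Polyanskiy and Teh (2026) study regret for functions of a parameter. We know of no minimax result for break dates under unrestricted dependence on break sizes.

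Our method follows a known strategy for nonsmooth functionals. One estimates an analytic approximation without bias and obtains the lower bound from the dual approximation problem (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The closest instance is the support-size problem of Wu and Yang (2019), where a gap around zero also produces the exponential of a square root. Fourier estimators of the proportion of nulls (Cai and Jin, 2010) are also related. Our filter is of Kaiser–Bessel type (Lewitt, 1990), and the Gaussian bias correction is that of Stefanski and Carroll (1990). We add the statistics that bring an unknown date within reach of these tools, their validity under martingale errors, a lower bound with the matching constant, and the transfer to regret.

Section 2 gives the model and the main theorem. Section 3 constructs a substitute for the unobserved date of one series, and Section 4 uses it to estimate the distribution. Section 5 gives the lower bound. Sections 6 and 7 treat regressions and empirical Bayes. Section 8 concludes, and Section 9 contains the proofs.

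## 2 Model and overview

We observe $q$-dimensional series

$$y_{jt}=\mu_j+\delta_jI(t>k_j)+\varepsilon_{jt},\qquad t=1,\dots,T,\quad j=1,\dots,n. \tag{1}$$

The series are i.i.d. across $j$, and we drop $j$ when discussing one of them. The parameters $(\mu,\delta,k)$ are measurable with respect to the first $\sigma$-field of a filtration $(\mathcal F_t)_{t\ge0}$. Apart from the support conditions below, their joint law is unrestricted. Write

$$L=\log n,\qquad s_t^2=t(T-t)/T.$$

Limits are taken as $n\to\infty$. The quantities $T$, $\Lambda$ and $\bar\delta$ may depend on $n$.

**A1.** For a fixed $\tau\in(0,1/2)$, $k\in\mathcal K=\{t\in\mathbb N:\tau T\le t\le(1-\tau)T\}$. This set has at least two elements.

**A2.** $s_k^2\|\delta\|^2\ge\Lambda$ for a known $\Lambda>0$, and $\|\delta\|\le\bar\delta$.

**A3.** One of the following holds.

- *Short panels.* $T$ is fixed, and the $\varepsilon_t$ are i.i.d. $N(0,I_q)$ and independent of $\mathcal F_0$. The value $\bar\delta=\infty$ is allowed.
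- *Long panels.* $T/L\to\infty$ and $\bar\delta\to0$. The errors are adapted, with $E(\varepsilon_t|\mathcal F_{t-1})=0$ and $E(\varepsilon_t\varepsilon_t'|\mathcal F_{t-1})\preceq I_q$.

**A4.** $T\bar\delta^2/L\to\infty$.

The data have been divided by the known noise scale, or by a known bound on it in long panels. The signal-to-noise ratio $s_k^2\|\delta\|^2$ is the noncentrality of the Chow test at the true date. Long panels correspond to the shrinking shifts of Bai (1997). Assumption A4 says that the class allows a wide range of sizes.

Let $f(t)=TP(k=t)$ be the density of $k/T$. Put $e_\ell(t)=e^{2\pi\mathrm i\ell t/T}$ and $\varphi_\ell=Ee_\ell(k)$. Density estimation uses the following condition.

**B.** $\sum_{-T/2<\ell\le T/2}(1+|\ell|)^{2\beta}|\varphi_\ell|^2\le M$ for fixed $\beta>0$ and $M$. The radius $M$ is large enough to admit two laws on $\mathcal K$ whose values of $E(k/T)$ differ by at least a fixed positive amount.

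Empirical Bayes dating uses the following one.

**C.** $q=1$, the errors are i.i.d. $N(0,1)$ and independent of $\mathcal F_0$, and $T\bar\delta^2=n^{o(1)}$.

We consider three minimax risks over all laws satisfying A1–A3.

- $R_1$ is the minimax mean squared error for the mean date $\theta=E(k/T)$.
- $R_2$ is the minimax value of $\mathrm{MISE}=E\,T^{-1}\sum_t|\hat f(t)-f(t)|^2$, under B.
- $R_3$ is the minimax regret for estimating $k/T$ in a further series, under C. It is defined in Section 7.

**Theorem 1.** *Assume A1–A4. Let $R$ be $R_1$, or $R_2$ under B, or $R_3$ under C.*

1. *$R\to0$ if and only if $\Lambda\log n\to\infty$.*
2. *If $\Lambda\log n\to\infty$ and $\Lambda/\log n\to0$, then*
$$R=\exp\{-(2+o(1))\sqrt{\Lambda\log n}\}.$$
3. *$R=O(n^{-c})$ for some $c>0$ if and only if $\liminf\Lambda/\log n>0$.*
4. *$R_1=O(1/n)$ if $\liminf\Lambda/\log n>1/2$. If $\limsup\Lambda/\log n<(\sqrt2-1)/2$, then $nR_1\to\infty$.*

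The slow rate is caused by the dependence. Consider a short panel with $\mathcal K\subset\{2,\dots,T-2\}$, and suppose that $\delta$ is independent of $k$ and has four moments. Then, for $t\in\mathcal K$,

$$E[(y_T-y_1)'(y_{t+1}-y_t)]=E\|\delta\|^2\,P(k=t).$$

Normalizing these moments gives a root-$n$ estimator at any fixed $\Lambda$. Without independence, they give the law of the dates weighted by $\|\delta\|^2$. The difficulty is to remove the weight.

Throughout, $\kappa>1$ is a fixed tuning constant, which may be arbitrarily close to one. Positive constants $c,C$ may depend on $\kappa,\tau,q,\beta,M$, and on $T$ in short panels. Bounds hold for all large $n$, uniformly in $\Lambda$ and in the law of the series.

## 3 Estimation of the change-points

For $g:\{1,\dots,T\}\to\mathbb C$, let

$$\|g\|_*=\max_t|g(t)|+T\max_t|g(t)-g(t-1)|.$$

We construct from one series a statistic whose conditional mean is close to $g(k)$. We first estimate $g(k)$ multiplied by an oscillating function of the size. We then average over frequencies so that the oscillation nearly cancels.

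### 3.1 Statistics for a single frequency

We cover $\mathcal K$ by windows, indexed by their centers $r$. Their weights $\chi_r\ge0$ sum to one on $\mathcal K$. Let $u\in\mathbb R^q$.

*Long panels.* Fix a small $\eta>0$, depending on $\kappa$ and $\tau$. Let $\chi_r(t)=(1-|t-r|/(\eta T))_+$, where $r$ ranges over the multiples of $\eta T$ for which $\chi_r$ is not identically zero on $\mathcal K$.

Let $N=\lfloor\eta T\rfloor$. From the periods $t\le r-2\eta T$, form $N$ disjoint groups of the largest possible common size $N_-$. Do the same for $t\ge r+2\eta T$, with common size $N_+$. Denote the group means by $\bar y_l^-$ and $\bar y_l^+$. Define

$$B_r=s_r\sum_t\chi_r(t)g(t)(y_{t+1}-y_t),\qquad D_{rl}=s_r(\bar y_l^+-\bar y_l^-),\quad l=1,\dots,N. \tag{2}$$

These contrasts use disjoint sets of observations. Put

$$\mathcal E(d_1,\dots,d_N)=\frac1{N!}\int_0^\infty e^{-z}\prod_{l=1}^N(z+\mathrm id_l)\,dz. \tag{3}$$

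This is the U-statistic for the Taylor polynomial of degree $N$ of $\alpha\mapsto e^{\mathrm i\alpha}$. Set

$$W_r(u,g)=-\mathrm i\,u'B_r\int_0^1\mathcal E(\lambda u'D_{r1},\dots,\lambda u'D_{rN})\,d\lambda. \tag{4}$$

*Short panels.* For $r\in\mathcal K$, let $\chi_r(t)=I(t=r)$ and $B_r=s_r(y_{r+1}-y_r)$. Let $D_r$ be $s_r$ times the difference between the sample mean after $r$ and the sample mean up to $r$. Set

$$W_r(u,g)=g(r)\Big\{1-e^{\mathrm iu'D_r+\|u\|^2/2}-\mathrm iu'(B_r-D_r)\int_0^1e^{\mathrm i\lambda u'D_r+\lambda^2\|u\|^2/2}d\lambda\Big\}. \tag{5}$$

**Lemma 1.** *Assume A1–A3. There are at most $C$ windows, and $s_r^2\ge s_k^2/\kappa$ whenever $\chi_r(k)>0$. For $\|u\|^2\le L$,*

$$\Big|E[W_r(u,g)|\mathcal F_0]-\chi_r(k)g(k)\big(1-e^{\mathrm is_ru'\delta}\big)\Big|\le\|g\|_*/n, \tag{6}$$

$$E[|W_r(u,g)|^2|\mathcal F_0]\le C\|g\|_*^2e^{\kappa\|u\|^2}. \tag{7}$$

### 3.2 Removing the size of the break

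Let $b=\sqrt{\Lambda/\kappa}$ and choose a cutoff $0<x\le\sqrt L$. Draw $(\omega_0,\dots,\omega_q)$ on the unit sphere of $\mathbb R^{q+1}$ with density proportional to $e^{xb\omega_0}$. Let $\nu$ be the law of $u=x(\omega_1,\dots,\omega_q)$. Define

$$\psi(a)=\int e^{\mathrm iu'a}\nu(du),\qquad V=\int e^{\kappa\|u\|^2/2}\nu(du),\qquad\rho=1/\Omega(xb).$$

Here $\Omega(z)$ is the mean of $e^{z\omega_0}$ under the uniform law on the sphere. The function $\psi$ is real by symmetry.

**Lemma 2.** *If $\|a\|\ge b$, then $|\psi(a)|\le\rho\le Ce^{-xb/\sqrt\kappa}$. Moreover,*

$$V\le e^{\kappa x^2/2},\qquad V\le\rho\,e^{\kappa x^2/2+b^2/(2\kappa)}.$$

*If $x=b/\kappa^2$, then $V\le C$.*

Our substitute for $g(k)$ is

$$\hat w(g)=\sum_r\int W_r(u,g)\,\nu(du). \tag{8}$$

It is linear in $g$, so it assigns signed weights to the dates. Let $\zeta(k,\delta)=\sum_r\chi_r(k)\psi(s_r\delta)$. Assumption A2, the two lemmas and Minkowski's inequality give

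$$\big|E[\hat w(g)|\mathcal F_0]-g(k)(1-\zeta(k,\delta))\big|\le C\|g\|_*/n,\qquad|\zeta|\le\rho, \tag{9}$$

$$E[|\hat w(g)|^2|\mathcal F_0]\le C\|g\|_*^2V^2. \tag{10}$$

The bias is roughly $e^{-x\sqrt\Lambda}$ and the variance is at most roughly $e^{x^2}$. With $n$ series, $x$ can be nearly $\sqrt{\log n}$. This explains the exponent in Theorem 1.

## 4 Estimation of the density of $k_j$

We estimate $Eg(k)$ by $\hat\theta(g)=n^{-1}\sum_j\hat w_j(g)$. Three tunings will be used.

- **(a)** For $\Lambda\le L/2$, take $x^2=(L-\Lambda)/\kappa$.
- **(b)** For $\Lambda\ge\kappa^4L/2$, replace $\Lambda$ by $\kappa^4L/2$ and take $x=b/\kappa^2$.
- **(c)** For any $\Lambda$, take $x=\sqrt L/\kappa$.

Lowering $\Lambda$ is always permitted, since it weakens A2.

**Theorem 2.** *Assume A1–A3. With tuning (a),*

$$E|\hat\theta(g)-Eg(k)|^2\le C\|g\|_*^2\exp\{-2\kappa^{-2}\sqrt{\Lambda(L-\Lambda)}\}.$$

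*With tuning (b), the same risk is at most $C\|g\|_*^2/n$.*

For an integer $K\ge1$, estimate the density by

$$\hat f(t)=\sum_{|\ell|\le K,\ -T/2<\ell\le T/2}\hat\theta(e_\ell)\,\overline{e_\ell(t)}. \tag{11}$$

**Theorem 3.** *Assume A1–A3 and B, and take $K=\lceil(n/V^2)^{1/(2\beta+3)}\rceil$. With tuning (c),*

$$\mathrm{MISE}\le C\exp\{-2\kappa^{-2}\sqrt{\Lambda L}\}+Cn^{-(1-1/\kappa)2\beta/(2\beta+3)}.$$

*With tuning (b), $\mathrm{MISE}\le Cn^{-2\beta/(2\beta+3)}$.*

**Remarks.**

- Bounds (9) and (10) are conditional on the parameters. Theorem 2 therefore also holds for independent series with arbitrary nonrandom $(\mu_j,\delta_j,k_j)$ satisfying A1 and A2. The target is then $n^{-1}\sum_jg(k_j)$.
- For the same reason, $n^{-1}\sum_jX_j\hat w_j(g)$ estimates $E[Xg(k)]$ with the same order of risk, for any bounded $\mathcal F_0$-measurable covariate $X$. This allows comparisons of response times across groups whose break sizes differ.

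## 5 Lower bound

At $\delta=0$, all dates produce the same data. Assumption A2 excludes this point. However, a signed mixture of admissible sizes can imitate a small mass at zero, and that mass can be assigned to any date without a visible effect.

**Theorem 4.** *Assume A1–A4 and $\Lambda\le L$. Let $\gamma=2L/(\tau(1-\tau)T\bar\delta^2)$, which tends to zero. Each of the three risks in Theorem 1 satisfies*

$$R\ge c\Big((1+\sqrt\Lambda)^{-1/2}\exp\{-\sqrt{(1+\gamma)\Lambda(L+\Lambda)}\}-Cn^{-1/2}\Big)_+^2.$$

The proof uses two laws with Gaussian errors and the same marginal distribution of the standardized size $s_k\delta$. They differ only in how dates are assigned to sizes.

For $\Lambda=\lambda\log n$ with small $\lambda$, Theorems 2 and 4 place the exponent of $1/n$ in $R_1$ between $2\sqrt{\lambda(1-\lambda)}$ and $2\sqrt{\lambda(1+\lambda)}$.

## 6 Breaks in regression coefficients

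Consider the regression of Bai (1997) and Carrasco and Peltier (2024), written as

$$Y_t=z_t'\mu+z_t'\delta I(t>k)+\epsilon_t,\qquad z_t\in\mathbb R^q. \tag{12}$$

A partial change corresponds to zero coordinates of $\delta$. Divide the sample into $T/h$ blocks of $h$ consecutive periods.

**D.** The regressors are $\mathcal F_0$-measurable. The $\epsilon_t$ are martingale differences with conditional variance at most one. There are a fixed $C_1$ and a positive definite matrix $Q$, known or computed from the regressors of the series, such that the Gram matrix $G_i$ of every block satisfies $hQ\preceq G_i\preceq C_1hQ$. Finally,

$$s_k^2\,\delta'Q\delta\ge\kappa\Lambda,\qquad h\,\delta'Q\delta\le\bar\delta^2\to0,\qquad T/(hL)\to\infty.$$

Let $\hat\mu_i$ be the least-squares coefficient in block $i$. Apply the long-panel estimator to the series $\sqrt hQ^{1/2}\hat\mu_i$, with the function $i\mapsto g(hi)$ and trimming $\tau/2$.

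**Theorem 5.** *Under A1 and D, both bounds of Theorem 2 hold for this estimator, with an additional term $C\|g\|_*^2(h/T)^2$. The constants may depend on $C_1$.*

In particular, the mean date is root-$n$ estimable under D when $\liminf\Lambda/L>1/2$ and $h/T=O(n^{-1/2})$. The dates may depend on the regressors as well as on the coefficients.

## 7 Empirical Bayes

Assume C. Let $G$ be the law of $(k,\delta)$, and let $\Theta$ be the set of pairs allowed by A1 and A2. Since levels are unrestricted, dating rules are functions of the demeaned series $\tilde y$. For a finite measure $H$ on $\Theta$, let $m_H(\tilde y)$ be the posterior mean of $k/T$ under the prior proportional to $H$.

A rule $\hat m$ is built from the $n$ series and applied to an independent series with index $0$. Its regret is

$$E(\hat m(\tilde y_0)-k_0/T)^2-E(m_G(\tilde y_0)-k_0/T)^2=E(\hat m(\tilde y_0)-m_G(\tilde y_0))^2.$$

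The minimax value of the regret is $R_3$.

We estimate the slightly reweighted prior $(1-\zeta)G$, which can be learned much faster than $G$. Use tuning (c), put $v_r=v\sqrt T/s_r$, and define

$$\hat\Phi(\ell,v)=\frac1n\sum_j\sum_r\int\big[W_{jr}(u+v_r,e_\ell)-W_{jr}(v_r,e_\ell)\big]\nu(du). \tag{13}$$

For a measure $H$, let $\Phi_H(\ell,v)=\int e_\ell(k)e^{\mathrm iv\sqrt T\delta}\,dH$. Define

$$d(\Phi,\Phi')=\sum_{|\ell|\le K}\int_{-U}^U|\Phi(\ell,v)-\Phi'(\ell,v)|\,dv,$$

where $K=\lceil n^{c_1}\rceil$, $U=c_2\sqrt L$, and $c_1,c_2$ are small constants specified in the proof.

Let $\hat H$ minimize $d(\hat\Phi,\Phi_H)$, to within $1/n$, over measures on $\Theta$ with mass in $[1/2,3/2]$. Restricting to a countable dense set of measures makes this choice measurable. The rule is $\hat m=m_{\hat H}$.

**Theorem 6.** *Under A1–A4 and C, the regret of $\hat m$ is at most*

$$C\exp\{-2\kappa^{-2}\sqrt{\Lambda L}\}+Cn^{-c}.$$

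## 8 Conclusion

In the designs studied here, unrestricted dependence between size and date has a precise cost. When $1/\log n\ll\Lambda\ll\log n$, the minimax risk for the mean date and the density is $\exp\{-(2+o(1))\sqrt{\Lambda\log n}\}$. Under C, so is the minimax regret for individual dates. Polynomial rates require either $\Lambda$ of order at least $\log n$ or further restrictions, such as independence.

Some questions remain open. The root-$n$ threshold for $\Lambda/\log n$ lies between $(\sqrt2-1)/2$ and $1/2$, but we have not found its value. We do not claim that the polynomial exponents in Theorems 3 and 6 are optimal. The procedures also require $\Lambda$ and the noise scale, and we have not studied adaptation to them.

## 9 Proofs

**Proof of Lemma 1.** Take $\|g\|_*\le1$. All expectations are conditional on $\mathcal F_0$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm.

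*Short panels.* The claims about the windows are immediate. We have

$$\operatorname{Var}(D_r)=\operatorname{Cov}(B_r,D_r)=s_r^2\Big(\frac1r+\frac1{T-r}\Big)I_q=I_q.$$

Hence $B_r-D_r$ is independent of $D_r$. Let $\alpha=Eu'D_r$, and let $J$ be the integral in (5). Then $EJ=\int_0^1e^{\mathrm i\lambda\alpha}d\lambda$ and $1-e^{\mathrm i\alpha}=-\mathrm i\alpha EJ$. Therefore

$$EW_r=-\mathrm i\,g(r)\,E(u'B_r)\,EJ.$$

If $k\ne r$, then $EB_r=0$. If $k=r$, then $Eu'B_r=\alpha=s_ru'\delta$. This proves (6) with no error.

Next, $|J|\le e^{\|u\|^2/2}$, and integration by parts gives $|u'D_r|\,|J|\le2e^{\|u\|^2/2}$. Since $\|u'D_r-\alpha\|_2=\|u\|$, we obtain

$$\|\alpha J\|_2\le(2+\|u\|)e^{\|u\|^2/2}.$$

The variable $u'(B_r-D_r)$ is independent of $J$, has mean $0$ or $-\alpha$, and has variance at most $T\|u\|^2$. Thus $\|W_r\|_2\le C(1+\|u\|)e^{\|u\|^2/2}$, which gives (7).

*Long panels.* There are at most $1+1/\eta$ windows. If $\chi_r(k)>0$, then $s_r^2\ge(1-\eta/\tau)s_k^2$, which is at least $s_k^2/\kappa$ for small $\eta$. Note that $N/L\to\infty$.

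*Step 1: reduction to Gaussian errors.* The statistic $W_r$ is affine in each of the variables $\xi_t=u'\varepsilon_t$. Any such polynomial can be written as $P=\sum_SP_S\prod_{t\in S}\xi_t$, with $\mathcal F_0$-measurable coefficients.

Write $P=P_1+\xi_TP_2$, where $P_1$ and $P_2$ do not involve $\xi_T$. By A3,

$$E(P|\mathcal F_{T-1})=P_1,\qquad E(|P|^2|\mathcal F_{T-1})\le|P_1|^2+\|u\|^2|P_2|^2.$$

Induction gives $EP=P_\emptyset$ and $E|P|^2\le\sum_S|P_S|^2\|u\|^{2|S|}$. Equality holds for i.i.d. $N(0,I_q)$ errors.

So the mean of $W_r$ is its value at zero noise, and it suffices to bound its second moment for Gaussian errors. In that case the contrasts in (2) are independent.

*Step 2: the mean.* Let $\alpha=s_ru'\delta$ and $d_l=u'D_{rl}$. We have $Eu'B_r=\chi_r(k)g(k)\alpha$ and $|Ed_l|\le|\alpha|$. If $\chi_r(k)>0$, then $Ed_l=\alpha$ for every $l$. Expanding (3) gives

$$\mathcal E(\alpha,\dots,\alpha)=\sum_{p=0}^N\frac{(\mathrm i\alpha)^p}{p!}.$$

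Consequently,

$$EW_r=\chi_r(k)g(k)\Big(1-\sum_{p=0}^{N+1}\frac{(\mathrm i\alpha)^p}{p!}\Big).$$

Since $|\alpha|\le\bar\delta\sqrt{TL}=o(N)$, the Taylor remainder is at most $|\alpha|^{N+2}/(N+2)!\le e^{-N}\le1/n$. This proves (6).

*Step 3: a bound on $\mathcal E$.* We have $NN_-\ge r-3\eta T$ and $NN_+\ge T-r-3\eta T$. Also $\alpha^2\le\eta N\|u\|^2$ for large $n$, because $\bar\delta\to0$. Since $\operatorname{Var}(d_l)=\|u\|^2s_r^2(1/N_-+1/N_+)$, it follows that

$$\alpha^2+\operatorname{Var}(d_l)\le v^2:=(1+C_\tau\eta)N\|u\|^2.$$

Here $C_\tau$ depends only on $\tau$, and $v=o(N)$. Define

$$S(v)=\frac1{N!}\int_0^\infty e^{-z}(z^2+v^2)^{N/2}dz.$$

Let $d=(d_1,\dots,d_N)$ and $d^0=d-Ed$. Independence and Minkowski's inequality give

$$\|\mathcal E(\lambda d)\|_2\le S(v)\quad(0\le\lambda\le1),\qquad\|\mathcal E(\lambda d^0)\|_2\le S(|\lambda|v)\quad(\lambda\in\mathbb C). \tag{14}$$

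To bound $S$, split the integral at $(1-\eta)N$. Above that point,

$$(z^2+v^2)^{N/2}\le z^N\exp\{v^2/(2(1-\eta)^2N)\}.$$

Below it, use $(z^2+v^2)^{1/2}\le z+v$. This part is at most

$$e^vP\{\Gamma\le(1-\eta)N+v\}\le e^{v-cN}\le1,$$

where $\Gamma$ is a gamma variable with shape $N+1$. The same argument applies with $(1+\eta)v$ in place of $v$. Choosing $\eta$ small, we obtain, for some $\kappa'<\kappa$,

$$S((1+\eta)v)\le2e^{\kappa'\|u\|^2/2}. \tag{15}$$

*Step 4: the second moment.* Let $J=\int_0^1\mathcal E(\lambda d)\,d\lambda$. Then $E|W_r|^2=E|u'B_r|^2\,E|J|^2$.

After summation by parts, the coefficient of $y_t$ in $B_r$ is $s_r$ times an increment of $\chi_rg$. It is therefore at most $CT^{-1/2}$ in modulus, and

$$E|u'B_r|^2\le C\|u\|^2+\alpha^2I(\chi_r(k)>0).$$

By (14) and (15), $\|J\|_2\le2e^{\kappa'\|u\|^2/2}$. It remains to bound $\|\alpha J\|_2$ when all $Ed_l$ equal $\alpha$.

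Substitute $w=z+\mathrm i\lambda\alpha$ in (3) and move the contour back to the positive axis. This gives

$$\mathcal E(\lambda d)=e^{\mathrm i\lambda\alpha}\Big[\mathcal E(\lambda d^0)-\frac1{N!}\int_0^{\mathrm i\lambda\alpha}e^{-w}\prod_l(w+\mathrm i\lambda d_l^0)\,dw\Big].$$

The second term has $L^2$ norm at most $|\alpha|v^N/N!$. Its contribution to $\|\alpha J\|_2$ is at most $v^2(ev/N)^N\le1$.

For the first term, integrate by parts:

$$\mathrm i\alpha\int_0^1e^{\mathrm i\lambda\alpha}\mathcal E(\lambda d^0)\,d\lambda=e^{\mathrm i\alpha}\mathcal E(d^0)-1-\int_0^1e^{\mathrm i\lambda\alpha}\,\partial_\lambda\mathcal E(\lambda d^0)\,d\lambda.$$

Cauchy's formula on a circle of radius $\eta$, together with (14), gives $\|\partial_\lambda\mathcal E(\lambda d^0)\|_2\le S((1+\eta)v)/\eta$. Hence $\|W_r\|_2\le C(1+\|u\|)e^{\kappa'\|u\|^2/2}$, and (7) follows. ∎

**Proof of Lemma 2.** Let $E_0$ denote expectation under the uniform law on the sphere. Under this law, $\omega_0$ has density proportional to $(1-\omega_0^2)^{q/2-1}$. Laplace's method gives

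$$\Omega(z)\asymp(1+z)^{-q/2}e^z,\qquad z\ge0. \tag{16}$$

This proves the bound on $\rho$.

By rotation invariance and power series expansion, $E_0e^{w'\omega}$ depends on $w\in\mathbb C^{q+1}$ only through $w'w$. Take $w=(xb,\mathrm ixa)$. For $\|a\|\ge b$,

$$\psi(a)=\rho\,E_0\exp\{\mathrm ix\sqrt{\|a\|^2-b^2}\,\omega_0\}.$$

Thus $|\psi(a)|\le\rho$.

The first bound on $V$ follows from $\|u\|\le x$. For the others, write

$$V=\rho\,E_0\exp\{xb\omega_0+\kappa x^2(1-\omega_0^2)/2\}.$$

Maximizing the exponent over $\omega_0\in\mathbb R$ gives the second bound. Using instead $1-\omega_0^2\le2(1-\omega_0)$ gives

$$V\le e^{\kappa x^2}\,\Omega(xb-\kappa x^2)/\Omega(xb).$$

If $x=b/\kappa^2$, then $\kappa x^2=xb/\kappa$, and this expression is bounded by (16). ∎

**Proof of Theorem 2.** By (9) and (10), the risk is at most

$$C\|g\|_*^2(\rho^2+n^{-2}+V^2/n).$$

Under (a), $\kappa x^2+b^2/\kappa\le L$, so Lemma 2 gives $V^2/n\le\rho^2$. Also $xb=\sqrt{\Lambda(L-\Lambda)}/\kappa$. The stated bound follows, and it absorbs $n^{-2}$.

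Under (b), $x^2=L/(2\kappa)$ and $xb=\kappa L/2$. Lemma 2 gives $\rho^2\le C/n$ and $V\le C$. ∎

**Proof of Theorem 3.** By Parseval's identity, the MISE is the sum of the mean squared errors of the Fourier coefficients. The omitted coefficients contribute at most $MK^{-2\beta}$.

Since $\|e_\ell\|_*\le1+2\pi|\ell|$, the variances and the remainders in (9) contribute at most $CV^2K^3/n$.

The remaining biases are $E[e_\ell(k)\zeta(k,\delta)]$, up to sign. These are the Fourier coefficients of $f(t)E(\zeta|k=t)$. Their squared moduli sum to at most $\rho^2T^{-1}\sum_tf(t)^2\le\rho^2M$. With the chosen $K$,

$$\mathrm{MISE}\le C\rho^2+C(V^2/n)^{2\beta/(2\beta+3)}.$$

Under (c), $V^2\le n^{1/\kappa}$ and $\rho\le C\exp\{-\kappa^{-2}\sqrt{\Lambda L}\}$. Under (b), $V\le C$ and $\rho^2\le C/n$. ∎

**Proof of Theorem 4.** It suffices to take $q=1$, since further coordinates can be pure noise. In this proof, let $\phi$ be the standard normal density and put

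$$b=\sqrt\Lambda,\qquad A=\sqrt{\tau(1-\tau)T}\,\bar\delta,\qquad x^2=(1+\gamma)(L+b^2).$$

For large $n$, $\gamma\le1$ and $A\ge b+1$. If $A<\infty$, then $e^{-\gamma A^2/2}=1/n$. If $A=\infty$, then $\gamma=0$ and all terms involving $|a|>A$ are absent.

*Step 1: imitating a mass at zero.* For $|a|>b$, define

$$\pi_0(a)=\frac{b}{\pi|a|\sqrt{a^2-b^2}},\qquad w(a)=\cos\big(x\sqrt{a^2-b^2}\big)\,e^{-\gamma a^2/2}.$$

Set $\pi_0=0$ elsewhere. Then $\pi_0$ is a probability density. Let $\pi_A(a)=\pi_0(a)I(|a|\le A)$ and $p_A=\pi_A*\phi$. We claim that

$$(w\pi_A)*\phi=e^{-xb}\phi+\Delta_1+\Delta_2,\qquad\int\frac{\Delta_1^2}{p_A}\le\frac{C(1+b)}n,\qquad\int|\Delta_2|\le\frac3n. \tag{17}$$

In the upper half-plane, let $\varrho(z)=\sqrt{z-b}\sqrt{z+b}$, with principal roots. It has positive imaginary part. Since $\varrho(z)-z=-b^2/(\varrho(z)+z)$, we have $\operatorname{Im}\varrho(z)\ge\operatorname{Im}z$.

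Its boundary values are $\operatorname{sgn}(a)\sqrt{a^2-b^2}$ for $|a|>b$, and $\mathrm i\sqrt{b^2-a^2}$ for $|a|<b$. For real $y$, put

$$F_y(z)=\frac{b\,e^{\mathrm ix\varrho(z)}}{\pi z\varrho(z)}\,e^{-\gamma z^2/2}\,\phi(y-z).$$

For real $|a|>b$, the real part of $F_y(a)$ is $\pi_0(a)w(a)\phi(y-a)$. For real $0<|a|<b$, $F_y(a)$ is purely imaginary. The singularities at $\pm b$ are integrable, and the residue at zero is $e^{-xb}\phi(y)/(\mathrm i\pi)$.

Let $h=x/(1+\gamma)$. Move the line $\operatorname{Im}z=h$ down to the real axis, passing above zero, and take real parts. We obtain

$$\big((w\pi_0)*\phi\big)(y)-e^{-xb}\phi(y)=\operatorname{Re}\int_{\mathbb R}F_y(t+\mathrm ih)\,dt. \tag{18}$$

Since $b^2\le L$ and $\gamma\le1$, we have $h\ge b$. On this line, $|z\pm b|\ge|z|/2$, so $|\varrho(z)|\ge|z|/2$. Also

$$-xh+(1+\gamma)h^2/2=-(L+b^2)/2.$$

Consequently,

$$|F_y(t+\mathrm ih)|\le\frac{e^{-b^2/2}}{\sqrt n}\,\frac{2b}{\pi(t^2+h^2)}\,e^{-\gamma t^2/2}\,\phi(y-t). \tag{19}$$

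Let $\Delta_1$ be the part of the right side of (18) with $|t|\le A$. Let $\Delta_2$ be the remaining part minus $(w(\pi_0-\pi_A))*\phi$. For $|t|>b$, we have $2b/(\pi(t^2+h^2))\le2\pi_0(t)$. Hence $\int|\Delta_2|\le3e^{-\gamma A^2/2}=3/n$.

For the same reason, the range $b<|t|\le A$ contributes at most $2p_A/\sqrt n$ to $|\Delta_1|$.

On $|t|\le b$, the function $2b/(\pi(t^2+h^2))$ has integral at most $2$. Consider the interval $\mathcal J=[b,b+1/(1+b)]$. Using $\arccos y\ge\sqrt{1-y}$, we find

$$\pi_0(\mathcal J)=\frac1\pi\arccos\frac b{b+1/(1+b)}\ge\frac1{\pi(1+b)}.$$

For $0\le t\le b$, Jensen's inequality gives

$$\int\frac{\phi(y-t)^2}{p_A(y)}dy\le\frac1{\pi_0(\mathcal J)}\sup_{a\in\mathcal J}\int\frac{\phi(y-t)^2}{\phi(y-a)}dy=\frac{\sup_{a\in\mathcal J}e^{(a-t)^2}}{\pi_0(\mathcal J)}\le\pi(1+b)e^{b^2+3}.$$

Negative $t$ is symmetric. Minkowski's inequality in $L^2(dy/p_A)$ and (19) complete the proof of (17).

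*Step 2: two hypotheses.* Take laws $p_0,p_1$ on $\mathcal K$ whose means of $k/T$ differ by at least $c$. For $R_2$, use those in B. Put

$$\bar p=(p_0+p_1)/2,\qquad\dot p=(p_0-p_1)/2,\qquad\varsigma=c_0(1+b)^{-1/2},$$

where $c_0\le1$ is a small constant.

Under $P_\pm$, give $(k,a)$ the density

$$[\bar p(k)\pm\varsigma\,\dot p(k)w(a)]\,\pi_A(a).$$

Put the remaining mass at $a=A$, with date law $\bar p$. Set $\delta=a/s_k$ and $\mu=-\delta(1-k/T)$, and use standard Gaussian errors. Assumptions A1–A3 hold. The law of $k$ is a mixture of $p_0$ and $p_1$, so B holds when required.

Given $(k,a)$, the series is $N(a\,n_k,I_T)$ for a unit vector $n_k$ depending only on $k$. Let $q_\pm$ be the densities of the series relative to $N(0,I_T)$. Since $\sum_k\dot p(k)=0$, the term $e^{-xb}\phi$ in (17) cancels. Thus $q_+-q_-=Z_1+Z_2$, where

$$Z_i(y)=2\varsigma\sum_k\dot p(k)\frac{\Delta_i}{\phi}(n_k'y),\qquad q_+(y)+q_-(y)\ge2\sum_k\bar p(k)\frac{p_A}\phi(n_k'y).$$

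Because $|Z_1+Z_2|\le q_++q_-$,

$$\frac{(Z_1+Z_2)^2}{q_++q_-}\le\frac{4Z_1^2}{q_++q_-}+2|Z_2|.$$

Apply Cauchy–Schwarz to the sum defining $Z_1$, using $|\dot p|\le\bar p$, and integrate with respect to $N(0,I_T)$. The squared Hellinger distance satisfies

$$\int(\sqrt{q_+}-\sqrt{q_-})^2\le8\varsigma^2\int\frac{\Delta_1^2}{p_A}+4\varsigma\int|\Delta_2|\le\frac1{4n}$$

for small $c_0$. The total variation distance is therefore at most $n^{-1/2}$ for one series, and at most $1/2$ for $n$ series.

*Step 3: the three risks.* The date laws are $\bar p\pm\varsigma\bar w\dot p$, where $\bar w=\int w\pi_A$. Integrating (17) gives $\bar w\ge e^{-xb}-C\sqrt{(1+b)/n}$. Hence

$$|\theta_+-\theta_-|\ge c\big((1+b)^{-1/2}e^{-xb}-Cn^{-1/2}\big)_+.$$

For any estimator, the sum of the two mean squared errors is at least $(\theta_+-\theta_-)^2/2$ times one minus the total variation distance. This proves the bound for $R_1$.

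The same argument proves it for $R_2$, because Cauchy–Schwarz gives $T^{-1}\sum_t(f_+(t)-f_-(t))^2\ge(\theta_+-\theta_-)^2$.

For $R_3$, let $m_\pm$ be the two posterior means and $\tilde q_\pm$ the two densities of $\tilde y_0$. The minimum of two products is at least the product of the minima. So the sum of the two regrets is at least

$$\frac14\int(m_+-m_-)^2\min(\tilde q_+,\tilde q_-).$$

Now $0\le m_\pm\le1$ and $\int m_\pm\tilde q_\pm=\theta_\pm$. Hence each $\int m_\pm\min(\tilde q_+,\tilde q_-)$ lies in $[\theta_\pm-n^{-1/2},\theta_\pm]$. By Cauchy–Schwarz, the last display is at least $\frac14(|\theta_+-\theta_-|-n^{-1/2})_+^2$. ∎

**Proof of Theorem 5.** Let

$$T^*=T/h,\qquad k^*=\lceil k/h\rceil,\qquad\delta^*=\sqrt hQ^{1/2}\delta.$$

The block series satisfies

$$\sqrt hQ^{1/2}\hat\mu_i=\sqrt hQ^{1/2}\mu+\delta^*I(i>k^*)+\delta^\circ I(i=k^*)+\varepsilon_i^*.$$

The errors are martingale differences with conditional covariance at most $hQ^{1/2}G_i^{-1}Q^{1/2}\preceq I_q$.

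Let $G_>$ be the part of $G_{k^*}$ coming from periods after $k$. Then

$$\delta^\circ=Q^{1/2}G_{k^*}^{-1}G_>Q^{-1/2}\delta^*,\qquad\|\delta^\circ\|\le C_1\|\delta^*\|.$$

By D, the long-panel assumptions hold for $(T^*,k^*,\delta^*)$ and large $n$, apart from the term $\delta^\circ$. Replacing $g(k)$ by $g(hk^*)$ costs at most $\|g\|_*h/T$. We now drop the stars and examine the effect of $\delta^\circ$ on Lemma 1.

The mean of $B_r$ acquires the term $s_r\iota_r\delta^\circ$, where

$$\iota_r=(\chi_rg)(k-1)-(\chi_rg)(k),\qquad|\iota_r|\le C\|g\|_*/T.$$

If $\iota_r\ne0$ or $\chi_r(k)>0$, observation $k$ belongs to none of the outer groups, and every $D_{rl}$ has mean $a=s_r\delta$. Otherwise $B_r$ has mean zero, and the means of the $D_{rl}$ have norm at most $(1+C_1)s_r\bar\delta$.

The extra mean of $u'B_r$ is at most $C\|g\|_*\|u\|$ in modulus. Steps 3 and 4 therefore apply with different constants, and (10) is unchanged.

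Up to a Taylor remainder $C\|g\|_*/n$, window $r$ adds $s_r\iota_r\,\delta^{\circ\prime}\Psi(a)$ to the mean of (8), where

$$\Psi(a)=-\mathrm i\int u\int_0^1e^{\mathrm i\lambda u'a}\,d\lambda\,\nu(du).$$

By orthogonal invariance of $\nu$, the vector $\Psi(a)$ is parallel to $a$. Since $a'\Psi(a)=1-\psi(a)$, we have $\|\Psi(a)\|\le2/\|a\|$. The added bias is thus at most $2C_1|\iota_r|$.

In the original time units, the total added bias is at most $C\|g\|_*h/T$. The proof of Theorem 2 now applies. ∎

**Proof of Theorem 6.** With tuning (c), $\rho\le C\exp\{-\kappa^{-2}\sqrt{\Lambda L}\}$. The regret is at most one, so we may assume $\rho\le1/2$.

Let $H=(1-\zeta)G$. Computing conditional moments under $G$, we have

$$|m_H-m_G|=\frac{|\operatorname{Cov}(k/T,\zeta\,|\,\tilde y)|}{E(1-\zeta\,|\,\tilde y)}\le\rho. \tag{20}$$

*Step 1: estimating the transform of $H$.* We have $|v_r|\le C_0|v|$ for a constant $C_0$. Choose $c_2$ so that

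$$\kappa(x+C_0U)^2\le L/\sqrt\kappa.$$

This is possible because $\kappa x^2=L/\kappa$. All frequencies in (13) then satisfy the condition of Lemma 1. Moreover,

$$(1-e^{\mathrm is_r(u+v_r)\delta})-(1-e^{\mathrm is_rv_r\delta})=e^{\mathrm iv\sqrt T\delta}(1-e^{\mathrm is_ru\delta}).$$

Thus $\hat\Phi(\ell,v)$ estimates $\Phi_H(\ell,v)$ with root mean squared error at most $C(1+|\ell|)n^{-c_3}$, where $c_3=(1-\kappa^{-1/2})/2$.

Take $c_1=c_3/3$. Since $H$ is admissible in the definition of $\hat H$,

$$E\,d(\Phi_{\hat H},\Phi_H)\le2E\,d(\hat\Phi,\Phi_H)+1/n\le CK^2Un^{-c_3}+1/n\le Cn^{-c}. \tag{21}$$

*Step 2: approximating the risk of any rule.* Put $a=\sqrt T\delta$ and $A=\sqrt T\bar\delta$. For a measurable rule $m$ with values in $[0,1]$, let

$$\mathcal L(k,a)=E_{k,\delta}(m(\tilde y)-k/T)^2.$$

We show that, uniformly over $m$, $k\in\mathcal K$ and $|a|\le A$,

$$\mathcal L(k,a)=\sum_{|\ell|\le K}\int_{-U}^U\Upsilon(\ell,v)\,e_\ell(k)\,e^{\mathrm iva}\,dv+O(An^{-c}),\qquad|\Upsilon|\le A. \tag{22}$$

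For fixed $k$, the parameter $a$ affects only one Gaussian coordinate of $\tilde y$. Integrating out the others gives

$$\mathcal L(k,a)=E\,\mathcal L_k(a+\sigma_kZ),$$

where $0\le\mathcal L_k\le1$, $Z\sim N(0,1)$, and $2\le\sigma_k=\sqrt T/s_k\le C$.

Restrict $\mathcal L_k$ to $[-2A,2A]$. By A4, this changes $\mathcal L$ by at most $1/n$ for $|a|\le A$. The restricted function has integral at most $4A$. Fourier inversion, truncated at $U$, gives

$$\mathcal L(k,a)=\int_{-U}^U\Upsilon_k(v)e^{\mathrm iva}dv+O(n^{-1}+Ae^{-2U^2}),\qquad|\Upsilon_k|\le A. \tag{23}$$

At a fixed $\delta$, the laws of $\tilde y$ for dates $k$ and $k'$ are within total variation $|\delta|\sqrt{|k-k'|}$. Therefore

$$|\mathcal L(k,a)-\mathcal L(k',a)|\le(A+2)\sqrt{|k-k'|/T}.$$

For $z\in[0,1]$, let $k(z)$ be a date in $\mathcal K$ nearest to $zT$. For $k\in\mathcal K$, we have $|k-k(z)|/T\le2|k/T-z|$. The right side is at most $2/\tau$ times the distance from $k/T$ to $z$ on the circle $\mathbb R/\mathbb Z$.

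The Fejér kernel $F_K$ of degree $K$ is a probability density on this circle, with $\int_{-1/2}^{1/2}F_K(z)|z|^{1/2}dz\le CK^{-1/2}$. Hence

$$\mathcal L(k,a)=\int_0^1F_K(k/T-z)\,\mathcal L(k(z),a)\,dz+O(AK^{-1/2}).$$

Insert (23) and expand $F_K$, whose Fourier coefficients are at most one. This proves (22).

*Step 3: the regret.* Write $\mathcal R_H(m)=\int\mathcal L\,dH$. By (22),

$$\sup_m|\mathcal R_H(m)-\mathcal R_{\hat H}(m)|\le\Xi:=CA\big[d(\Phi_{\hat H},\Phi_H)+n^{-c}\big].$$

By (21) and C, $E\,\Xi\le Cn^{-c}$ after decreasing $c$.

Let $Q_H$ be the measure of $\tilde y$ induced by $H$. Since $\hat m$ minimizes $\mathcal R_{\hat H}$,

$$\int(\hat m-m_H)^2dQ_H=\mathcal R_H(\hat m)-\mathcal R_H(m_H)\le2\,\Xi.$$

Finally, $Q_G\le2Q_H$. Together with (20), this bounds the regret by $2\rho^2+8E\,\Xi$. ∎

**Proof of Theorem 1.** For $R_1$, apply Theorem 2(a) to $g(t)=t/T$, with $\Lambda$ replaced by $\min(\Lambda,L/2)$. For $R_2$ and $R_3$, apply Theorems 3 and 6. These bounds give the sufficiency statements in parts 1 and 3.

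Under the conditions of part 2, $\sqrt{\Lambda L}=o(L)$, so polynomial remainders are negligible. Letting $\kappa\downarrow1$ after taking limits gives

$$\liminf\frac{-\log R}{\sqrt{\Lambda L}}\ge2.$$

In Theorem 4, $\gamma\to0$ and $\log(1+\sqrt\Lambda)=o(\sqrt{\Lambda L})$. Hence the corresponding limit superior is at most $2$. This proves part 2.

If $\Lambda L$ is bounded along a subsequence, Theorem 4 bounds $R$ away from zero along it. If $\Lambda/L\to0$ along a subsequence, it gives $R\ge n^{-o(1)}$ along it. These are the necessity statements in parts 1 and 3.

The first claim of part 4 is Theorem 2(b), with $\kappa$ close to one. The second follows from Theorem 4, because $2\sqrt{\lambda(1+\lambda)}<1$ for $0\le\lambda<(\sqrt2-1)/2$. ∎
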